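# Credit Attribution for VC Classes: Polynomial for Single Records, Exponential for Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with credit attribution, where a learner returns a classifier and a list of training records, and guarantees that it did not need the other records. Livni, Moran, Nissim and Pabbaraju bounded the length of this list by $O(d\log n)$ for VC dimension $d$ and $n$ records, and asked whether the dependence on $n$ can be removed. We remove it at a cost polynomial in $d$, and we show that the unit of deletion decides whether such a bound is possible.

Every VC class has a PAC learner that credits $O(d^2\log^2 d)$ records in expectation and whose classifier can be kept, with an exact unlearning guarantee, when any one uncredited record is deleted. A variant meets the original attribution definition for every $\varepsilon>0$, which answers the question as posed. If the guarantee must cover every *group* of uncredited records, then $\Omega(2^{d/2}/\sqrt d)$ credits can be necessary. This lower bound holds for randomized improper learners whose risk tends to zero at any rate. For decision stumps on $J$ features, three credits suffice for single records, while groups require $\Omega(\sqrt J)$.

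## 1 Introduction

Models are often trained on records whose owners are entitled to acknowledgment, payment or erasure. Each entitlement requires knowing which records a model depends on. Listing the whole training set is correct but uninformative. Livni et al. [11] therefore proposed *counterfactual credit attribution*: a learner may leave a record uncredited only if it could have produced its output without that record. Such a list also supports machine unlearning, since deleting an uncredited record calls for no new model.

They showed that $O(d\log n)$ credits suffice to learn any class of VC dimension $d$. They left open whether the number can be made independent of $n$, possibly under an approximate guarantee. Three difficulties arise if the bound should also be polynomial in $d$.

(I) Sample compression does not by itself give attribution. A few records describe the classifier, but all the others take part in selecting them.

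(II) Stable sample compression gives attribution, but it can require size exponential in $d$ (see Section 2).

(III) Training on a fixed-size random subsample needs few credits, but its risk does not tend to zero.

**Our Contributions.** We distinguish attribution against the deletion of one record from attribution against the deletion of an arbitrary group.

(I) We design a learner, `GCS`, that samples a compression set with heavy-tailed weights. With the compression scheme of Cai et al. [4], it achieves exact record-level attribution using $O(d^2\log^2d)$ expected credits at every sample size. Its risk decays as $n^{-1+\eta}$ for any fixed $\eta>0$. At least $d/2$ credits can be necessary.

(II) With exponential weights, `GCS` answers the question of [11] for every $\varepsilon>0$ and $\delta=0$. It also gives conditional mutual information $O(d^2\log^2 d)$, independent of $n$, at risk $O(d^2\log^2 d\cdot\log^2 n/n)$.

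(III) We prove that group-level attribution can require exponentially many credits, even with randomization, constant multiplicative slack and arbitrarily slow learning. The bound applies to the definition of [11] at $\varepsilon=\delta=0$. Thus the relaxation they suggested is necessary for a bound polynomial in $d$ and independent of $n$.

## 2 Related Work

**Credit attribution and sample compression.** Compression schemes originate with Littlestone and Warmuth [10]. Moran and Yehudayoff [13] obtained size $2^{O(d)}$, and Cai et al. [4] improved this to $O(d^2\log^2d)$. These bounds do not control how the selected set changes under deletion. Stable schemes [3, 7] leave the classifier unchanged when any unselected records are removed. The $O(d\log n)$ attribution bound of [11] builds on a randomized version of stability [5].

Quadratic lower bounds for stable schemes appear in [8, 19]. Wu proved an exponential one, which we know through the account in [18]. That is the closest earlier lower bound. A compression scheme must reproduce every training label. Our lower bound drops this requirement and also allows randomization, a budget in expectation and approximate stability.

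**Stability and unlearning.** Ullah et al. [16] related exact unlearning to total variation stability through maximal coupling. Tao et al. [15] treat both record and client deletions by checking a log of the data used and recomputing only after a match. Our crediting rule uses this coupling argument and this form of check. The total sensitivity that we bound is an unnormalized version of the average sensitivity of Varma and Yoshida [17].

Steinke and Zakynthinou [14] bounded conditional mutual information by $O(d\log n)$ for VC classes and by $k\ln(2n)$ for compression schemes of size $k$. Haghifam et al. [6] removed the logarithm for stable schemes. Hanneke and Wang [9] obtained $O(d)$ for the weaker *evaluated* quantity. Our bound concerns the entire classifier.

## 3 Preliminaries

### 3.1 PAC Learning and Sample Compression

Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A *sample* $S$ is a finite sequence of labeled examples, whose entries we call *records*. Equal examples at different positions count as different records. We write $S_{-i}$ for $S$ without record $i$, and $S'\subseteq S$ for a subsequence. A sample or distribution is *realizable* if some member of $\mathcal H$ labels it correctly.

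A learner outputs a random classifier $g:\mathcal X\to\{0,1\}$, which need not lie in $\mathcal H$. We write $P_S$ for probabilities on input $S$. Let $a_n$ be the supremum, over realizable distributions, of the expected risk of $g$ on $n$ i.i.d. records. The learner *learns* $\mathcal H$ if $a_n\to0$.

**Definition 1 (Compression).** Fix integers $k,L\ge1$. A *codeword* of $S$ consists of $k$ records of $S$, with repetition allowed, and a symbol in $[L]$. A $(k,L)$*-scheme* is a decoder $\rho$, mapping $k$ examples and a symbol to a classifier, such that every nonempty realizable $S$ has a codeword $c$ with $\rho(c)$ correct on $S$.

A sample of size $n$ has $N_n=Ln^k$ codewords. An ordinary scheme that keeps at most $k$ examples and $k$ bits gives a $(k,8^k)$-scheme: pad the list of records, and store its true length and the bits in the symbol. We use the following published result.

**Fact 1 (Cai et al. [4]).** Every class of VC dimension $d\ge2$ has a sample compression scheme of size $O(d^2\log^2d)$.

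### 3.2 Credit Attribution

An attributing learner outputs a pair $(g,R)$, where $R\subseteq S$ is the set of credited records. Its *budget* is the supremum of $\mathbb E|R|$ over realizable samples of all sizes.

**Definition 2 (Record-level attribution).** For every realizable $S$, record $i$ and measurable set $E$,
$$P_S(g\in E,\ i\notin R)\le P_{S_{-i}}(g\in E).$$

**Definition 3 ($\varepsilon$-group-level attribution).** For every realizable $S$, every $S'\subseteq S$ and every measurable set $E$,
$$P_S(g\in E,\ R\subseteq S')\le e^{\varepsilon}P_{S'}(g\in E).$$

**Definition 4 ($(\varepsilon,0)$-counterfactual credit attributor, or CCA [11]).** For every $S$ and $i$, either $i$ is credited with probability one, or the following two laws agree within a factor $e^\varepsilon$ on every event: the law of $(g,R)$ on $S$ conditioned on $i\notin R$, and the law of $(g,R)$ on $S_{-i}$.

**Remark 1.** Stable compression schemes satisfy Definition 3 with $\varepsilon=0$. So does every $(0,0)$-CCA. Indeed, it satisfies
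$$P_S((g,R)\in F,\ i\notin R)\le P_{S_{-i}}((g,R)\in F)$$
for every $F$, and we can apply this to the records of $S\setminus S'$ one at a time. Definition 2 cannot be iterated in this way, because it allows the credits to change after a deletion.

### 3.3 Credit Attribution via Deletion Sensitivity

Definition 2 is the condition for exact unlearning that leaves the classifier untouched whenever the deleted record is uncredited. If $i\notin R$, keep $g$. Otherwise, draw a classifier from the normalization of the nonnegative measure
$$P_{S_{-i}}(g\in\cdot)-P_S(g\in\cdot,\ i\notin R).$$
The result has exactly the law of retraining on $S_{-i}$. Definition 3 with $\varepsilon=0$ has the same meaning for groups.

The record-level budget is governed by the *total sensitivity*
$$s(S)=\sum_{i=1}^{|S|}\operatorname{TV}\big(P_S(g\in\cdot),\,P_{S_{-i}}(g\in\cdot)\big).$$
We therefore seek an accurate learner for which $s(S)$ stays bounded as $S$ grows.

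## 4 Our Algorithms

### 4.1 Learning Algorithm: `GCS`

Our learner performs Gibbs sampling over compression sets. It takes a nonincreasing weight function $\phi:\{0,1,\dots\}\to(0,1]$ with $\phi(0)=1$.

> **Algorithm 1: `GCS`$(S,\rho,\phi)$**
>
> 1. If $S$ is empty, return the constant classifier $0$.
> 2. For each codeword $c$, count the records $m(c)$ misclassified by $\rho(c)$.
> 3. Draw $c$ with probability proportional to $\phi(m(c))$.
> 4. Return $g=\rho(c)$.

We use two weight functions:
$$\phi_\beta(m)=\binom{m+\beta}{\beta}^{-1},\qquad \psi_\varepsilon(m)=e^{-\varepsilon m}.$$
The second gives the exponential mechanism [12]. Under the first, a codeword with $m$ mistakes gains relative weight $\beta/m$ when one of those mistakes is deleted. Its total gain over all deletions is then $\beta$, regardless of $m$.

### 4.2 Crediting Algorithms for `GCS`

For Definition 4, we credit the records in the sampled codeword. For Definition 2, we use a maximal coupling for each possible deletion.

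> **Algorithm 2: `Credit`$(S,g)$**
>
> For each record $i$, place $i$ in $R$ with probability $\big(1-P_{S_{-i}}(g)/P_S(g)\big)_+$.

For a learner whose output is not discrete, the point masses are replaced by densities.

## 5 Main Results

### 5.1 Attribution Guarantees

We first relate sensitivity to credits and risk, and then bound the sensitivity of `GCS`. The proofs for Sections 5.1 and 5.2 are in Appendix A.

**Lemma 1.** Record-level attribution requires $\mathbb E|R|\ge s(S)$, and Algorithm 2 achieves it with equality. Moreover, if $m$ is the number of training mistakes, then
$$a_n\le\frac1{n+1}\ \sup_{S\text{ realizable},\,|S|=n+1}\big(\mathbb E\,m+s(S)\big).$$

**Lemma 2.** On a realizable sample of size $n\ge1$, `GCS` satisfies
$$s(S)\le k+\mathbb E\left[m\left(\frac{\phi(m-1)}{\phi(m)}-1\right)\right],\qquad \mathbb E\,\frac1{\phi(m)}\le N_n,$$
where the expression in square brackets is zero at $m=0$.

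These lemmas give our main upper bound.

**Theorem 1.** Suppose $\mathcal H$ has a $(k,L)$-scheme, and let $\beta>k$ be an integer. Then `GCS` with $\phi_\beta$, followed by `Credit`, learns $\mathcal H$ with record-level attribution and budget at most $k+\beta$. Its risk satisfies
$$a_n\le\frac{k+\beta L^{1/\beta}(n+1)^{k/\beta}}{n+1}.$$

Taking $\beta=\lceil k/\eta\rceil$ and applying Fact 1 gives the following.

**Corollary 1.** For $0<\eta<1$, every class of VC dimension $d\ge2$ has a learner with record-level attribution, budget $B=O(d^2\log^2d/\eta)$ and risk $O(Bn^{-1+\eta})$. A uniformly random record can be unlearned exactly while changing the classifier with probability at most $B/n$.

The next theorem answers the question of [11] in its original form.

**Theorem 2.** For every $\varepsilon>0$, `GCS` with $\psi_\varepsilon$, crediting the records in its codeword, is an $(\varepsilon,0)$-CCA. It always credits at most $k$ records, and
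$$a_n\le\frac{k+\varepsilon^{-1}e^{\varepsilon}\ln N_{n+1}}{n+1}.$$
In particular, $O(d^2\log^2d)$ credits suffice for every VC class at all sample sizes.

### 5.2 Information Complexity

Draw an $n\times2$ array $\tilde Z$ of i.i.d. examples, and use independent uniform bits $U_1,\dots,U_n$ to select one training record from each row. The *conditional mutual information* of a learner is $I(g;U\mid\tilde Z)$ [14].

**Theorem 3.** Suppose $\mathcal H$ has a $(k,8^k)$-scheme and $n\ge2$. Run `GCS` with $\psi_\varepsilon$ and $\varepsilon=1/\ln(8n)$. For every realizable distribution, $I(g;U\mid\tilde Z)\le32k$, and the expected risk is $O(k\log^2n/n)$.

### 5.3 Lower Bounds

The proofs for this section are in Appendix B. For single records, linear dependence on $d$ is unavoidable.

**Theorem 4.** For every $d\ge1$, there is a class of VC dimension $d$ for which learning with record-level attribution requires budget at least $d/2$.

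For groups, we use the decision stumps on $\mathbb N^J$:
$$\mathcal H_J=\{x\mapsto\mathbf 1[x_j>t]:\ j\in[J],\ t\in\mathbb R\}.$$

**Notations.** Fix a learner that learns $\mathcal H_J$ with $\varepsilon$-group-level attribution and finite budget $b$. From now on, put $k=\lfloor10b\rfloor+1$ and $r=2k$.

A *configuration* $(S,W)$ consists of a finite labeled set $S\subset\mathbb R^J$, realizable by a stump, and a finite set $W$ of test points. No two of its points may share a value in any coordinate. Its *order type* specifies the labels, which points are test points, and the order of the points in each coordinate.

We first pass to a limiting learner that sees only order types. It also reports a small *key* $K$, which accounts for its predictions.

**Lemma 3.** There are laws $Q_{S,W}$ on triples $(R,K,g|_W)$, with $R,K\subseteq S$ and $|K|\le k$, that depend only on the order type and are consistent under removal of test points. Writing $Q_S$ when $W$ is empty, they satisfy:

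- **(Q1)** $Q_S(|R|>k)\le1/10$.
- **(Q2)** If $K_0\subseteq S'\subseteq S$, then $Q_S(K=K_0,\ R\subseteq S')\le e^\varepsilon Q_{S'}(K=K_0)$.
- **(Q3)** For $K_0\subseteq S$ and $E\subseteq\{0,1\}^W$,
$$Q_{S,W}(|R|\le k,\ K=K_0,\ g|_W\in E)\le e^\varepsilon(|S|+1)^k\,Q_{K_0,W}(g|_W\in E).$$
- **(Q4)** If $D$ has a density on $(-1,1)^J$ and is labeled by $\mathbf 1[x_j>0]$, then
$$\mathbb E_{S\sim D^n,\,(x,y)\sim D}\ Q_{S,\{x\}}(g(x)\ne y)\le a_n.$$

Now assume $J>r$. Give label $0$ to $X_0=(-1,0)^J$. Give label $1$ to the set $X_1$ of points in $(-1,1)^J$ with no zero coordinate and at most $r$ negative coordinates. The set
$$Z_j=X_0\cup\{x\in X_1:x_j>0\}$$
is labeled correctly by $\mathbf 1[x_j>0]$.

Let $\Pi$ be a Poisson process of constant intensity $\lambda$ on $X_0\cup X_1$, and let $S_j=\Pi\cap Z_j$. We write $\Pr_j$ for probability over $S_j$ and $(R,K)\sim Q_{S_j}$. For $\delta\in(0,1)$, define
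$$\Delta(K)=\{c\in[J]:\ |x_c|<\delta\text{ for some }x\in K\}.$$
These are the coordinates in which the key approaches the boundary. Group-level attribution allows only a few of them.

**Lemma 4.** There is $\delta\in(0,1)$, depending only on $J,k,\varepsilon$, such that for all $\lambda$ and $j$,
$$\Pr\nolimits_j\big(|R|\le k,\ |\Delta(K)|>r\big)\le1/20.$$

Accuracy forces these few coordinates to include the correct one.

**Lemma 5.** For this $\delta$, all sufficiently large $\lambda$, and every $j$,
$$\Pr\nolimits_j\big(|R|\le k,\ |\Delta(K)|\le r,\ j\notin\Delta(K)\big)\le1/20.$$

A small credited set, however, is consistent with most coordinates. Combining these facts gives our main lower bound.

**Theorem 5.** Every learner that learns $\mathcal H_J$ with $\varepsilon$-group-level attribution has budget
$$b\ge\frac{e^{-\varepsilon/2}\sqrt J}{70}-1.$$

**Corollary 2.** For every sufficiently large $d$, there is a class of VC dimension at most $d$ that is learnable with record-level attribution and budget $3$, but requires budget $\Omega(2^{d/2}/\sqrt d)$ for $\varepsilon$-group-level attribution with $\varepsilon\le1$. The same lower bound holds for $(0,0)$-CCA learners.

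**Remark 2.** We make two observations about the scope of these results.

(I) The stump budget for groups is $2^{\Theta(d)}$. Credit a largest negative and a smallest positive record in each coordinate, breaking ties by position. Then use the first separating coordinate, with the threshold at its largest negative record. This is a stable scheme with at most $2J$ credits.

(II) Theorems 2 and 5 are compatible. The slack of an $(\varepsilon,0)$-CCA compounds with the number of deleted records, whereas Definition 3 uses one factor for groups of every size.

## 6 Conclusions

Every VC class can be learned with a number of credits that is polynomial in its dimension and independent of the sample size. The guarantee can be exact for the deletion of one record. For arbitrary groups, exponentially many credits can be necessary, even for decision stumps.

Three gaps remain in our results. The optimal record-level budget lies between $d/2$ and $O(d^2\log^2d)$; a linear sample compression bound would close this gap through Theorem 1. Our exact record-level learner does not attain the optimal $1/n$ risk. Finally, `GCS` enumerates all codewords, so we make no claim of computational efficiency.

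## A Omitted Proofs for the Upper Bounds

### A.1 Proof of Lemma 1

Definition 2 gives $P_S(g\in E)-P_{S_{-i}}(g\in E)\le P_S(i\in R)$. Taking the supremum over $E$ and summing over $i$ yields $s(S)\le\mathbb E|R|$.

Under Algorithm 2, the probability of returning $g$ without crediting $i$ is $\min\{P_S(g),P_{S_{-i}}(g)\}$. Hence Definition 2 holds, and $P_S(i\in R)$ equals the $i$th term of $s(S)$.

For the risk, draw $n+1$ i.i.d. records. By exchangeability, the expected risk at size $n$ is
$$\frac1{n+1}\,\mathbb E\sum_iP_{S_{-i}}(g\text{ misclassifies record }i).$$
Replacing each $P_{S_{-i}}$ by $P_S$ changes the sum by at most $s(S)$ and turns it into $\mathbb E\,m$. ∎

### A.2 Proof of Lemma 2

Let $Z=\sum_c\phi(m(c))$. Some codeword makes no mistake, so $Z\ge1$. Therefore $\mathbb E[1/\phi(m)]=N_n/Z\le N_n$.

The sensitivity bound is immediate for $n=1$. For $n\ge2$, put
$$D_i=\sum_{c:\ \rho(c)\text{ misclassifies }i}\big(\phi(m(c)-1)-\phi(m(c))\big).$$
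The codewords of $S_{-i}$ are the codewords of $S$ that do not use $i$. Their weights do not decrease after the deletion, and their new total is at most $Z+D_i$. Each of them thus has probability at least $\phi(m(c))/(Z+D_i)$ on both inputs.

The total variation distance between the two codeword laws is consequently at most
$$1-P_S(c\text{ does not use }i)\,\frac Z{Z+D_i}\le P_S(c\text{ uses }i)+\frac{D_i}Z.$$
Decoding cannot increase this distance. The first terms sum to at most $k$, and
$$\sum_i\frac{D_i}Z=\mathbb E\left[m\left(\frac{\phi(m-1)}{\phi(m)}-1\right)\right].\qquad∎$$

### A.3 Proof of Theorem 1

For $m\ge1$, we have $\phi_\beta(m-1)/\phi_\beta(m)=1+\beta/m$. Lemma 2 therefore gives $s(S)\le k+\beta$. Also,
$$\frac1{\phi_\beta(m)}=\prod_{t=1}^{\beta}\Big(1+\frac mt\Big)\ge\Big(1+\frac m\beta\Big)^\beta.$$
Jensen's inequality and Lemma 2 give $\mathbb E\,m\le\beta N_n^{1/\beta}$. Both assertions now follow from Lemma 1. ∎

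### A.4 Proof of Theorem 2

If $|S|=1$, its record is always credited. Otherwise, condition on not crediting $i$. The resulting codeword law has the same support as the law on $S_{-i}$. Each codeword's weight on $S_{-i}$ is between $1$ and $e^\varepsilon$ times its weight on $S$. The normalized probabilities therefore agree within a factor $e^\varepsilon$. Since $(g,R)$ is a function of the codeword, Definition 4 holds.

Lemma 2 and Jensen's inequality give
$$\mathbb E\,m\le\varepsilon^{-1}\ln N_n,\qquad s(S)\le k+(e^\varepsilon-1)\,\mathbb E\,m.\tag{1}$$
Lemma 1 gives the risk bound. ∎

### A.5 Proof of Theorem 3

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $u$ and $v$ be the vectors of square roots of the codeword weights on $S$ and $S_{-i}$, with $v$ zero on codewords that use $i$. By data processing,
$$H^2(P_S,P_{S_{-i}})\le\left\|\frac u{\|u\|}-\frac v{\|v\|}\right\|^2\le\frac{4\|u-v\|^2}{\|u\|^2}.$$
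Since $e^{\varepsilon/2}-1\le\varepsilon$ for $\varepsilon\le1$, the right side is at most
$$4P_S(c\text{ uses }i)+4\varepsilon^2P_S(g\text{ misclassifies }i).$$
Summing and using (1), we obtain
$$\sum_iH^2(P_S,P_{S_{-i}})\le4(k+\varepsilon\ln N_n)=8k.$$

The bits $U_i$ are independent, so
$$I(g;U\mid\tilde Z)\le\sum_iI(g;U_i\mid U_{-i},\tilde Z).$$
Fix $U_{-i}$ and $\tilde Z$, and let $P^0,P^1$ be the two possible output laws. Bounding relative entropy by the $\chi^2$ divergence shows that the information about $U_i$ is at most
$$\sum\frac{(P^0-P^1)^2}{2(P^0+P^1)}\le H^2(P^0,P^1)\le2H^2(P^0,P_{S_{-i}})+2H^2(P^1,P_{S_{-i}}).$$
Hence $I(g;U\mid\tilde Z)\le4\,\mathbb E\sum_iH^2(P_S,P_{S_{-i}})\le32k$. The risk bound follows from Theorem 2. ∎

## B Omitted Proofs for the Lower Bounds

We use Ramsey's theorem to remove a learner's dependence on numerical values, following the approach of Alon et al. [1].

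**Claim 1.** Let $f_1,f_2,\dots$ be bounded real functions, each defined on the increasing tuples of positive integers of some fixed length. There is an infinite set $V\subseteq\mathbb N$ such that every $f_t$ has a limit on tuples from $V$ as their least entry tends to infinity.

*Proof.* The infinite Ramsey theorem gives nested infinite sets $V_1\supseteq V_2\supseteq\cdots$ such that each of $f_1,\dots,f_t$ varies by at most $1/t$ on tuples from $V_t$. Choose an increasing sequence $v_t\in V_t$, and let $V=\{v_t:t\ge1\}$. ∎

### B.1 Proof of Theorem 4

Take $d$ disjoint copies of the threshold class. The domain is $[d]\times\mathbb N$, and the classifiers are $(c,v)\mapsto\mathbf 1[v>t_c]$. This class has VC dimension $d$. Suppose it is learned with budget $b$.

Fix $n$. The type of a realizable sample with distinct points specifies each record's label and copy, and the order within each copy. We may also include a test point. Realize a type on an increasing tuple by assigning consecutive groups of entries to the copies. Claim 1 gives limits, depending only on types, for
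$$\operatorname{TV}(P_S,P_{S_{-i}})\quad\text{and}\quad P_S(g(x)=1).$$
Call them $\tau_i(S)$ and $\pi(S,x)$. Lemma 1 gives $\sum_i\tau_i(S)\le b$.

Suppose $x,x'$ lie in the same copy and record $i$ is the only record between them. We can realize the two types with the same test point and the same other records, placing record $i$ just below or just above the test point. The two samples have the same type and the same $S_{-i}$. The triangle inequality therefore gives
$$|\pi(S,x)-\pi(S,x')|\le2\tau_i(S).\tag{2}$$

Let $D$ be uniform on $[d]\times(-1,1)$, labeled by the sign of the value. Cut each copy into $2M$ equal intervals, and map the intervals in order to elements of $V$ exceeding $M$, one copy after another. The image distribution is realizable. As $M\to\infty$, a sample and test point have distinct images with probability tending to one. Hence the predictor $\pi$ has expected risk at most $a_n$ under $D$.

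Choose a uniform copy, and uniform negative and positive test points $x^-,x^+$ in it. Telescoping (2) gives
$$1-2a_n\le\mathbb E\big[\pi(S,x^+)-\pi(S,x^-)\big]\le\frac{2b}d.$$
Let $n\to\infty$. ∎

### B.2 Proof of Lemma 3

First permute the learner's input uniformly at random. This preserves its budget, its risk and Definition 3, because a uniform order induces a uniform order on every subset. We may thus treat samples with distinct points as sets.

**The key.** There are countably many realizable finite sets over $\mathbb N^J$. Enumerate them, and fix densities $p_S(g)$ for their output laws with respect to a common mixture. Define $K(S,g)$ to be the subset $K_0\subseteq S$ of size at most $k$ that maximizes $p_{K_0}(g)$. Break ties by the enumeration.

If $K(S,g)\subseteq S'\subseteq S$, then $K(S',g)=K(S,g)$. Applying Definition 3 to the event $\{g:K(S,g)=K_0\}$ proves (Q2) for the learner itself.

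Next, let $F=\{g:K(S,g)=K_0,\ g|_W\in E\}$. For every $R_0\subseteq S$ of size at most $k$, we have $p_{R_0}\le p_{K_0}$ on $F$. Therefore
$$P_S(g\in F,\ R=R_0)\le e^\varepsilon P_{R_0}(g\in F)\le e^\varepsilon P_{K_0}(g|_W\in E).$$
Summing over the at most $(|S|+1)^k$ choices of $R_0$ proves (Q3) for the learner. Markov's inequality gives (Q1).

**The limit.** Realize an order type with $t$ points on an increasing $Jt$-tuple, using the $c$th group of $t$ entries for coordinate $c$. The law of $(R,K,g|_W)$ is then a finite probability vector depending on the tuple. Apply Claim 1 to all entries of these vectors, for all types, and let $Q_{S,W}$ be the limits.

Removing points from a realization leaves a realization of the smaller type on a subtuple. Hence (Q1)–(Q3) and consistency under removal of test points pass to the limit.

For (Q4), cut each axis of $(-1,1)^J$ into $2M$ equal intervals. Map the intervals in order to elements of $V$ exceeding $M$, one coordinate after another. The image of $D$ is realizable, so the learner has expected risk at most $a_n$ on it. With probability tending to one, the images of the $n+1$ points realize their original order type. There are finitely many such types, so letting $M\to\infty$ proves (Q4). ∎

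### B.3 Proof of Lemma 4

We show that a key near the boundary in many coordinates can be reproduced in many disjoint parts of one sample. By (Q2), each part would have to be selected with non-negligible probability.

Set
$$\nu=rJ,\qquad G=3J+4,\qquad p_0=\frac{3^{-J}4^{-G\nu}}{\nu^2+1},\qquad N=\left\lceil\frac{20e^\varepsilon}{p_0}\right\rceil.$$
For $s=0,\dots,\nu^2$, let $q_s=N^{G^s}$. Take $\delta=1/q_{\nu^2}$.

A *layout* consists of:

- a scale $q\in\{q_0,\dots,q_{\nu^2}\}$;
- a set $A\subseteq\{G,G+1,\dots\}$ whose elements are at least $G$ apart;
- a vector $\sigma\in\{-1,0,1\}^J$.

Its *blocks* are the intervals $(q^{-\ell-2},q^{-\ell}]$ for $\ell\in A$. Call coordinate $c$ of a point $x$ *moving* if $\sigma_c\ne0$ and $|x_c|<1/q$.

Let $\Omega_0$ contain the points of $Z_j$ with no moving coordinate. Let $\Omega_1$ contain the points of $Z_j$ for which every moving coordinate has its absolute value in a block, and both signs of $\sigma$ occur among the moving coordinates. We say that $(R,K)$ *fits* the layout if
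$$R\cup K\subseteq\Omega_0\cup\Omega_1\quad\text{and}\quad K\cap\Omega_1\ne\emptyset.$$

**Claim 2.** For every fixed layout, $\Pr_j((R,K)\text{ fits})\le e^\varepsilon/N$.

**Claim 3.** There is a distribution on layouts such that every fixed pair $R,K\subseteq Z_j$ with $|R|,|K|\le k$ and $|\Delta(K)|>r$ fits with probability at least $p_0$.

Draw this layout independently of $(S_j,R,K)$. The two claims give
$$p_0\Pr\nolimits_j\big(|R|\le k,\ |\Delta(K)|>r\big)\le e^\varepsilon/N\le p_0/20.\qquad∎$$

### B.4 Proof of Claim 2

For each integer $p$ with $|p|<N$, define an increasing map on block $\ell$ by
$$f_p(u)=\begin{cases}q^{3J}\,(u+pq^{-\ell}),&p>0,\\ u,&p=0,\\ q^{-3}\,\big(u+(N+p)q^{-\ell}\big),&p<0.\end{cases}$$
Since $N\le q$, the images of this block are disjoint, increase with $p$, and lie in
$$(q^{-\ell-3},\ q^{-\ell+3J+1}].$$
These enclosing intervals are disjoint for distinct $\ell\in A$, because $G=3J+4$. They all lie below $1/q$.

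For $|t|<N$, define $\Phi_t$ on $\Omega_1$ by replacing $|x_c|$ with $f_{\sigma_ct}(|x_c|)$ in each moving coordinate. Signs, labels and all other coordinates are unchanged. Then $\Phi_0$ is the identity, and the maps $\Phi_t$ are injections into $Z_j\setminus\Omega_0$ with pairwise disjoint images.

No $\Phi_t$ decreases volume. Indeed, for $t\ne0$, some moving coordinate has $\sigma_ct>0$, so the Jacobian is at least $q^{3J}q^{-3(J-1)}\ge1$.

Take independent Poisson processes of intensity $\lambda$: a process $\Pi_0$ on $\Omega_0$, and processes $\Pi_1,\dots,\Pi_N$ on $\Omega_1$. For $i\in[N]$, let
$$T_i=\Pi_0\cup\bigcup_{i'=1}^N\Phi_{i'-i}(\Pi_{i'}).$$

All the sets $T_i$ have the same order type under the natural correspondence between their points. To check this, consider a coordinate with $\sigma_c\ne0$ and the points having a given sign in it. Absolute values of at least $1/q$ are unchanged and exceed all the others. The others are ordered first by their original block, then by $\sigma_c(i'-i)$, and then by their original value. This order does not depend on $i$. Coordinates with $\sigma_c=0$ are unchanged.

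Let $F_i$ be the event that the key uses only points coming from $\Pi_0$ and $\Pi_i$, and at least one from $\Pi_i$. These are disjoint events for the common order type. Therefore
$$\sum_{i=1}^NQ_{T_i}(F_i)\le1.\tag{3}$$

Now fix $i$. By the volume bound, $T_i$ is a Poisson process of intensity at most $\lambda$ on $Z_j$, with equality on $\Omega_0\cup\Omega_1$. Adding an independent process with the missing intensity gives a set $S$, distributed as $S_j$, such that
$$T_i\subseteq S,\qquad S\cap(\Omega_0\cup\Omega_1)=\Pi_0\cup\Pi_i.$$
If $(R,K)$ fits on $S$, then $R\subseteq T_i$ and the key satisfies $F_i$. Summing (Q2) over these keys gives
$$Q_S((R,K)\text{ fits})\le e^\varepsilon Q_{T_i}(F_i).$$
Take expectations, sum over $i$, and apply (3). ∎

### B.5 Proof of Claim 3

Choose $q$ and $\sigma$ uniformly and independently. Independently mark each integer at least $G$ with probability $1/2$. Let $A$ contain the marked integers that have no other marked integer at distance less than $G$.

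Consider any prescribed set of at most $\nu$ integers that are at least $G$ and pairwise at least $G$ apart. It is contained in $A$ with probability at least $4^{-G\nu}$, since it suffices to specify at most $(2G-1)\nu$ marks.

Fix $(R,K)$ as in the claim, and put $B=R\cup K$, so $|B|\le r$.

**The scale and blocks.** Consider $0$ together with the numbers $\log_N(1/|x_c|)$ for $x\in B$ and $c\in[J]$. They have at most $\nu^2$ pairwise distances. Hence, for some $s\in\{0,\dots,\nu^2\}$, no distance lies in $(G^s,G^{s+1}]$.

Take $q=q_s$. Any two of the rescaled numbers $0$ and $\log_q(1/|x_c|)$ are at distance at most $1$ or more than $G$. They therefore form clusters of diameter at most $1$, separated by more than $G$.

Values in the cluster of $0$ satisfy $|x_c|\ge1/q$. Every other cluster lies in $[\ell,\ell+2)$, where $\ell$ is the floor of its minimum. These at most $\nu$ integers are at least $G$ and pairwise at least $G$ apart. Whenever $A$ contains them, every absolute coordinate value of $B$ below $1/q$ lies in a block.

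**The signs.** We use a dimension count familiar from discrepancy theory [2]. For $x\in B$, let $\Lambda(x)=\{c:|x_c|<1/q\}$. Consider the equations
$$\sum_{c\in\Lambda(x)}v_c=0\qquad(x\in B).$$
Their row space has dimension at most $r$, so it contains at most $r$ standard basis vectors. Since $|\Delta(K)|>r$, some solution $v$ has $v_{c^*}\ne0$ for some $c^*\in\Delta(K)$.

Take $\sigma=\operatorname{sign}(v)$. For each $x\in B$, either $v$ vanishes on $\Lambda(x)$ or it takes both signs there. Thus $x\in\Omega_0\cup\Omega_1$. Some $x\in K$ has $|x_{c^*}|<\delta\le1/q$, and this point lies in $\Omega_1$. Hence $(R,K)$ fits.

The required scale, blocks and signs are drawn with probability at least $p_0$. ∎

### B.6 Proof of Lemma 5

Let $D_j$ be the uniform distribution on $Z_j$, and put $\alpha=\max_j\mathbb E\,a_{|S_j|}$. Then $\alpha\to0$ as $\lambda\to\infty$.

Divide $(-1,0)$ into $k+1$ equal open intervals. A *window* is a box $C=\prod_cC_c$ of the following form. For at most $r$ coordinates other than $j$, the side $C_c$ is one of these intervals. Every other side is $(-\delta,\delta)$. There are at most $(k+2)^J$ windows.

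Say that $K$ *avoids* $C$ if $x_c\notin C_c$ for all $x\in K$ and all $c$. If $|\Delta(K)|\le r$ and $j\notin\Delta(K)$, then $K$ avoids some window. Indeed, in each coordinate of $\Delta(K)$, one of the $k+1$ intervals contains no value of $K$.

Fix a window with lower corner $o$ and side vector $4v$. Independently of $S_j$, draw $x$ uniformly from $o+\prod_c(0,v_c)$. Let $W$ consist of the points
$$x^{(t)}=x+\frac tm\,v,\qquad x^{(m+t)}=x+\Big(2+\frac tm\Big)v\qquad(t\in[m]).$$
They lie in $C$ and increase in every coordinate. The first $m$ lie in $X_0$, and the last $m$ lie in $Z_j\cap X_1$. Each has density at most
$$\Gamma=\big(8(k+1)/\delta\big)^J$$
with respect to $D_j$. By (Q4), the expected number of mistakes on $W$ is at most $2m\Gamma\alpha$.

Define
$$Y=\sum_{t=1}^m\big(g(x^{(m+t)})-g(x^{(t)})\big).$$
This is $m$ minus the number of mistakes. Markov's inequality gives
$$\Pr(Y<m/2)\le4\Gamma\alpha.\tag{4}$$

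Now fix $W$ and a set $K_0$ that avoids $C$. All test points have the same order type over $K_0$, and so do all increasing pairs of test points. Under $Q_{K_0,W}$, the bits $g(x^{(t)})$ therefore have a common mean $\mu_1$, and the products of two distinct bits have a common mean $\mu_2$. The coefficients of $Y$ sum to zero, so
$$\mathbb EY^2=2m(\mu_1-\mu_2)\le2m.$$
It follows that $Q_{K_0,W}(Y\ge m/2)\le8/m$.

Apply (Q3), sum over the at most $(|S_j|+1)^k$ keys that avoid $C$, and add (4). We obtain
$$\Pr\nolimits_j\big(|R|\le k,\ K\text{ avoids }C\big)\le4\Gamma\alpha+\frac{8e^\varepsilon}m\,\mathbb E(|S_j|+1)^{2k}.$$
The left side does not depend on $m$, and the Poisson moment is finite. Let $m\to\infty$ and sum over windows. The probability in the lemma is then at most $4(k+2)^J\Gamma\alpha$, which is below $1/20$ for large $\lambda$. ∎

### B.7 Proof of Theorem 5

Let $w=\lceil2e^\varepsilon\rceil$, and suppose that $J\ge1+4w(r^2+r)$. Choose $\delta$ and $\lambda$ from Lemmas 4 and 5. Together with (Q1), they give, for every $j$,
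$$\Pr\nolimits_j\big(|R|\le k,\ |\Delta(K)|\le r,\ j\in\Delta(K)\big)\ge4/5.\tag{5}$$

Independently of $\Pi$, draw a uniform $w$-element set $I\subseteq[J]$ and a uniform $j\in I$. Then draw $(R,K)\sim Q_{S_j}$, and let $S_I=\bigcap_{c\in I}S_c$.

On the event in (5), call a coordinate other than $j$ *exposed* if it belongs to $\Delta(K)$ or is negative in some point of $(R\cup K)\cap X_1$. At most $r+r^2$ coordinates are exposed. Conditional on $(j,\Pi,R,K)$, the set $I\setminus\{j\}$ is uniform. It therefore misses all exposed coordinates with probability at least
$$1-\frac{(w-1)(r^2+r)}{J-1}\ge\frac34.$$
In that case, $R\cup K\subseteq S_I$ and $\Delta(K)\cap I=\{j\}$. Applying (Q2) to $S_I\subseteq S_j$ gives
$$\frac35\le e^\varepsilon\,\mathbb E\left[\frac1w\sum_{c\in I}Q_{S_I}\big(\Delta(K)\cap I=\{c\}\big)\right]\le\frac{e^\varepsilon}w\le\frac12.$$
The middle inequality holds because the events in the sum are disjoint.

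This contradiction shows that
$$J\le4w(r^2+r)\le12e^\varepsilon(20b+3)^2.$$
Rearranging proves the theorem. ∎

### B.8 Proof of Corollary 2

Take $J=\lfloor2^d/(d+2)\rfloor$. On $d+1$ points, stumps produce at most $J(d+2)<2^{d+1}$ labelings. Hence $\mathcal H_J$ has VC dimension at most $d$. The lower bounds follow from Theorem 5 and Remark 1.

For the upper bound, $\mathcal H_J$ has a $(1,J+1)$-scheme. A point $z$ and a symbol $j\le J$ decode to $x\mapsto\mathbf 1[x_j>z_j]$, and the last symbol decodes to the constant $1$. If the sample has a negative record, choose a separating coordinate and a largest negative record in it. Otherwise, use the last symbol. Theorem 1 with $\beta=2$ gives budget $3$. ∎
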